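# How Large an Ensemble Does Kalman Filtering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman filters replace the covariance matrix of the Kalman filter by a few simulated vectors. A long-standing belief is that the number of vectors has to match only an effective dimension of the problem. Existing guarantees, however, require noiseless or contracting dynamics, deteriorate with time, or bound the error without showing that it is near optimal. This paper determines the required ensemble size, up to logarithmic factors, for arbitrary time-varying linear Gaussian models. We give an ensemble filter with $\widetilde O(d_{\rm eff}/\varepsilon)$ members whose mean squared error, outside an event of small probability, is within a factor $1+\varepsilon$ of the Kalman filter's at every time and in every direction. Here $d_{\rm eff}$ is the sum of the squared canonical correlations between the state and the future observations. No stability, observability or conditioning assumption is made, and all constants are absolute. In the worst case, every simulation-based filter needs $\Omega(d_{\rm eff}/\varepsilon)$ samples. The standard square-root filter, with any multiplicative inflation, can need $\Omega(T/\varepsilon)$ members over $T$ steps even when $d_{\rm eff}<1$.

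## 1 Introduction

Let $x_1,\dots,x_T\in\mathbb R^D$ be hidden states and $y_1,\dots,y_T$ be observations, generated from $x_0=0$ by

$$
x_t=A_tx_{t-1}+w_t,\qquad y_t=H_tx_t+v_t, \tag{1}
$$

where the noises $w_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,I)$ are independent. The matrices $A_t$, $H_t$ and $Q_t\succeq0$ are deterministic and otherwise arbitrary, and $Q_1$ is the prior covariance. The filtering problem is to estimate $x_t$ online from $y_1,\dots,y_t$. It includes Bayesian linear regression with drifting weights, spatio-temporal Gaussian process regression in state-space form, and linear data assimilation.

The Kalman filter [Kalman, 1960] solves the problem exactly, but it propagates a $D\times D$ covariance matrix. This is out of reach when $D$ is large and each product with $A_t$ is a run of a simulator. Reduced-rank filters truncate the covariance after each step [Verlaan and Heemink, 1997; Schmidt et al., 2023].

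The ensemble Kalman filter (EnKF) [Evensen, 1994] uses sampling instead. It represents the covariance as $XX^\top$, where the $N\ll D$ columns of $X$ are called members. Its square-root version [Tippett et al., 2003] forecasts the mean and the members by

$$
m\leftarrow A_tm,\qquad X\leftarrow\sqrt{\alpha_t}\,\Big(A_tX+\tfrac1{\sqrt N}[w^1,\dots,w^N]\Big), \tag{2}
$$

where the $w^i$ are independent draws from $\mathcal N(0,Q_t)$ and $\alpha_t\ge1$ is an inflation factor. It then applies the exact Kalman update to $(m,XX^\top)$ in factored form.

Early theory treated the limit $N\to\infty$ [Le Gland et al., 2011]. Majda and Tong [2018] took up the question of why $N\ll D$ works. They noted that practitioners credit a low effective dimension, for which no accepted definition existed. They proved an error bound for a filter with inflation and spectral projection under uniform observability. Later work treated a single update [Al-Ghattas and Sanz-Alonso, 2024], finitely many updates with constants growing in time [Al-Ghattas et al., 2024], large ensembles uniformly in time [Del Moral et al., 2026], and small ensembles without model noise [Cheng et al., 2026].

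### 1.1 Our contributions

In the results above, the ensemble size or the error depends on the stability or conditioning of the model, or the class of models is restricted. They leave the following question open:

> *Is there an ensemble filter that nearly matches the Kalman filter on every model (1), with a size governed by an effective dimension alone?*

We answer yes, up to logarithmic factors. The filter differs from (2) in that new noise is never added to old members. Members are grouped by age, and only groups covering equally long periods are merged.

- In Section 3, we describe this filter and show that $O\big(d_{\rm eff}\log^2T\,(\varepsilon^{-1}+\log\frac{d_{\rm eff}T}{\delta})\big)$ members give a $(1+\varepsilon)$-optimal error covariance, outside an event of probability $\delta$.
- In Section 4, we drop the assumption that the data follow (1). With further logarithmic factors, the filter reproduces the Kalman forecasts on all observation sequences simultaneously.
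- In Section 5, we show that $\Omega(d_{\rm eff}/\varepsilon)$ samples are necessary for every simulation-based filter, and that the standard filter (2) can require a size linear in $T$.

The analysis regards a filter as a model for the entire observation sequence and shows that the covariance of this model is a matrix martingale. Kyng and Sachdeva [2016] analyzed randomized Gaussian elimination of Laplacians in this way. The merge schedule is the logarithmic method of Bentley and Saxe [1980], and the decomposition of a Kalman filter over time intervals also underlies parallel filtering [Särkkä and García-Fernández, 2021]. Our main new step is a packing inequality (Lemma 10), which takes the place of a stability assumption. All proofs are deferred to the appendix.

## 2 Notation and Preliminary

**Basic notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_M^2=z^\top Mz$, and $\preceq$ for the positive semidefinite order. The vector $y_{s:t}$ stacks $y_s,\dots,y_t$. Throughout,

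$$
J=\lfloor\log_2T\rfloor+1,\qquad C=\operatorname{Cov}(y_{1:T})\succeq I .
$$

**Kalman filter.** The law of $x_t$ given $y_{1:t-1}$ is $\mathcal N(m_t^-,P_t^-)$, and its law given $y_{1:t}$ is $\mathcal N(m_t,P_t)$. With $m_0=0$, $P_0=0$ and $S_t=H_tP_t^-H_t^\top+I$,

$$
\begin{aligned}
m_t^-&=A_tm_{t-1}, & P_t^-&=A_tP_{t-1}A_t^\top+Q_t,\\
m_t&=m_t^-+P_tH_t^\top(y_t-H_tm_t^-), & P_t&=P_t^--P_t^-H_t^\top S_t^{-1}H_tP_t^- .
\end{aligned}
$$

The first line is the forecast step, and the second is the analysis step.

**Effective dimension.** Let $O_t$ describe the effect of a change in $x_t$ on $y_{1:T}$. Its $r$-th block row is $H_rA_r\cdots A_{t+1}$ for $r\ge t$ and zero for $r<t$. We define

$$
d_{\rm eff}=\max_{t\le T}\ \operatorname{tr}\big(C^{-1}O_tP_t^-O_t^\top\big). \tag{3}
$$

To interpret (3), let $O_t'$ consist of the block rows $r\ge t$ of $O_t$, and let $Z_t=\operatorname{Cov}(y_{t:T}\mid x_t)$. The trailing block of $C^{-1}$ is the inverse of $O_t'P_t^-O_t'^\top+Z_t$. The trace in (3) is therefore

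$$
\sum_k\frac{\sigma_k^2}{\sigma_k^2+1}\ \le\ D,
$$

where the $\sigma_k$ are the singular values of $Z_t^{-1/2}O_t'(P_t^-)^{1/2}$. This is the ridge effective dimension [Alaoui and Mahoney, 2015; Cohen et al., 2017] for recovering $x_t$ from the observations not yet seen. It equals the sum of the squared canonical correlations between $x_t$ and $y_{t:T}$ given $y_{1:t-1}$, so it does not depend on the choice of coordinates. The next bound shows that it can be small however unstable or slow the leading modes are.

**Proposition 1.** *Suppose $A_t=\operatorname{diag}(A_t',A_t'')$, where $A_t'\in\mathbb R^{k\times k}$ is arbitrary and $\|A_t''\|\le a<1$. Suppose also that $\|H_t\|\le h$ and that the second diagonal block of $Q_t$ has trace at most $q$. Then $d_{\rm eff}\le k+h^2q/(1-a^2)^2$ for all $D$ and $T$.*

*Proof.* See Appendix E. ∎

From now on, $d$ denotes any number with $d\ge\max\{1,d_{\rm eff}\}$.

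**Near-optimal filters.** The random draws of a filter are independent of the noises in (1). We call a filter with estimates $\hat m_t$ *$(\varepsilon,\delta)$-optimal* on a model if there is an event $\mathcal G$, determined by the draws, such that $\mathbb P(\mathcal G)\ge1-\delta$ and

$$
\mathbb E\big[(x_t-\hat m_t)(x_t-\hat m_t)^\top\,\big|\,\mathcal G\big]\preceq(1+\varepsilon)P_t\qquad\text{for all }t\le T. \tag{4}
$$

The residual $x_t-m_t$ is independent of $y_{1:t}$ and of the draws. Hence (4) is equivalent to

$$
\mathbb E\big[(\hat m_t-m_t)(\hat m_t-m_t)^\top\,\big|\,\mathcal G\big]\preceq\varepsilon P_t\qquad\text{for all }t\le T. \tag{5}
$$

Being a matrix inequality, (4) covers every quadratic loss at once.

## 3 Age-Stratified Ensemble Filter (ASEF)

In this section, we present the filter and its guarantees for data generated by (1).

### 3.1 Algorithm description

Fix a block size $n$. ASEF stores a mean $m$ and a matrix $X$ made of $D\times n$ blocks, ordered from youngest to oldest. Initially $m=0$ and there are no blocks. At time $t$ it performs three steps.

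1. **Forecast.** Draw $w^1,\dots,w^n$ independently from $\mathcal N(0,Q_t)$ and set
$$
m\leftarrow A_tm,\qquad X\leftarrow\Big[\tfrac1{\sqrt n}[w^1,\dots,w^n],\ A_tX\Big].
$$
Denote the current $(m,XX^\top)$ by $(\hat m_t^-,\hat P_t^-)$.

2. **Analysis.** Let $F=H_tX$, and compute the Cholesky factorization $I+F^\top F=R^\top R$ with $R$ upper triangular. Set
$$
X\leftarrow XR^{-1},\qquad\text{and then}\qquad m\leftarrow m+X(FR^{-1})^\top(y_t-H_tm).
$$

3. **Merge.** For each $j\ge1$ such that $2^j$ divides $t$, in increasing order, replace the two youngest blocks $X',X''$ by the single block $\frac1{\sqrt n}[X',X'']\,G$. Here $G\in\mathbb R^{2n\times n}$ is a fresh standard Gaussian matrix. Denote the resulting $(m,XX^\top)$ by $(\hat m_t,\hat P_t)$.

By the Woodbury identity, Step 2 is the exact Kalman analysis of $(m,XX^\top)$. The triangular square root is essential, because it keeps young blocks from depending on old ones.

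The blocks behave like the digits of a binary counter, so at most $J$ of them exist at any moment. The ensemble size is thus $N\le Jn$. A time step uses $n$ noise samples and at most $N+1$ products with each of $A_t$ and $H_t$. The remaining arithmetic is linear in the state and observation dimensions. No adjoint model, inflation or localization is needed.

### 3.2 Our error bounds

**Bound for the implied model.** Fix the draws. The forecasts of ASEF define a centered Gaussian law for $y_{1:T}$, under which $y_t$ given the past is $\mathcal N(H_t\hat m_t^-,\,H_t\hat P_t^-H_t^\top+I)$. Let $\hat C$ be its covariance.

**Theorem 2 (Spectral Approximation).** *Let $\eta\in(0,\frac12]$ and $\delta\in(0,1)$. If*

$$
n\ \ge\ \frac{400\,dJ}{\eta^2}\log\frac{64\,dT}{\delta},
$$

*then $(1-\eta)C\preceq\hat C\preceq(1+\eta)C$ with probability at least $1-\delta$.*

*Proof.* See Appendix B.2. ∎

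**Bound for the state estimates.** The following is our main result.

**Theorem 3 (Near-Optimal Filtering).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. For every model (1), if*

$$
n\ \ge\ dJ\,\max\Big\{\frac{128}{\varepsilon},\ 1600\log\frac{64\,dT}{\delta}\Big\},
$$

*then ASEF is $(\varepsilon,\delta)$-optimal. Moreover, with the same event $\mathcal G$, for all $t\le T$ and $u\in\mathbb R^D$,*

$$
\mathbb E\big[\,|u^\top\hat P_tu-u^\top P_tu|\ \big|\ \mathcal G\big]\le\sqrt\varepsilon\;u^\top P_tu. \tag{6}
$$

*Proof.* See Appendix B.3. ∎

**Remark 1.** The bounds hold in all $D$ directions, including unobserved ones, although $\hat P_t$ has rank at most $Jn$. The matrices $A_t$ and $Q_t$ may be singular, and $P_t$ may grow or decay exponentially.

### 3.3 Comparison with prior work

Majda and Tong [2018] assume uniform observability and bounded $A_t$ and $A_t^{-1}$. They also assume that an inflated reference covariance has at most $p$ eigenvalues above a threshold. With an ensemble size proportional to $p$, they bound a Mahalanobis norm of the error. Their bound does not place the error within $1+\varepsilon$ of the optimum.

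Al-Ghattas et al. [2024] bound the distance between a resampled EnKF and the Kalman filter in terms of effective ranks. Their constants depend on the norms of the model matrices and grow with time. Del Moral et al. [2026, Theorem 6.7] bound the error of the mean uniformly in time, with more than $D$ members and a contraction condition on the dynamics. Cheng et al. [2026] obtain time-uniform bounds with a size governed by the unstable dimension and the effective rank of the prior, for dynamics without model noise.

Theorem 3 allows model noise, instability, partial observation and arbitrary time dependence together, and the model enters only through $d_{\rm eff}$. To our knowledge, no earlier ensemble or reduced-rank filter has such a guarantee. Unlike the time-uniform results, it has a polylogarithmic dependence on $T$. It also concerns a new algorithm, and Theorem 6 shows that the guarantee is false for (2).

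## 4 Forecasting Arbitrary Sequences

### 4.1 Motivation

In online learning, the Kalman filter is run on data that need not follow (1). It is then justified by an identity that holds for every sequence $y$:

$$
L(y):=\sum_{t=1}^T\|y_t-H_tm_t^-\|^2_{S_t^{-1}}=\min_{\omega_1,\dots,\omega_T}\ \sum_{t=1}^T\big(\|y_t-H_tz_t\|^2+\|\omega_t\|^2\big), \tag{7}
$$

where $z_0=0$ and $z_t=A_tz_{t-1}+Q_t^{1/2}\omega_t$. Both sides equal $y^\top C^{-1}y$. Thus the Kalman forecasts compete with every trajectory, charged for its deviation from the dynamics.

### 4.2 Our error bound

ASEF inherits this property.

**Theorem 4 (Arbitrary Observations).** *Let $\varepsilon,\delta\in(0,1)$ and $n\ge6400\,dJ^3\varepsilon^{-1}\log(64\,dT/\delta)$. With probability at least $1-\delta$, for all sequences $y_1,\dots,y_T$ simultaneously,*

$$
\sum_{t=1}^T\|H_t(\hat m_t^--m_t^-)\|^2_{S_t^{-1}}\le\varepsilon L(y),
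\qquad
\sum_{t=1}^T\|y_t-H_t\hat m_t^-\|^2_{S_t^{-1}}\le(1+\sqrt\varepsilon)^2L(y).
$$

*Proof.* See Appendix C. ∎

**Remark 2.** The observations may be chosen by an adversary who sees all the draws. The matrices $A_t,H_t,Q_t$ must still be fixed in advance.

## 5 Lower Bounds

We call a filter *simulation-based with budget $N$* if it accesses each $Q_t$ only through at most $N$ independent samples from $\mathcal N(0,Q_t)$. It may know $A_t$ and $H_t$ and use unlimited computation. Both ASEF and (2) are of this type. A standard argument for linear regression shows that the size in Theorem 3 cannot be improved, in the worst case, by more than logarithmic factors.

**Theorem 5 (All Filters).** *There is an absolute constant $c>0$ with the following property. Let $d$ be a positive integer and $\varepsilon\in(0,c)$. If a simulation-based filter with budget $N$ is $(\varepsilon,\frac12)$-optimal on all models with $d_{\rm eff}\le d$, then $N\ge cd/\varepsilon$.*

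*Proof.* See Appendix D.1. ∎

Spurious sample correlations are a well-known source of error in the EnKF [Houtekamer and Mitchell, 1998]. Under (2), they are created anew between old uncertainty and fresh noise at every step, and their effects can add up.

**Theorem 6 (Standard Filter).** *There are an absolute constant $c>0$ and a model with $D=2$ and $d_{\rm eff}=\frac12$ such that the following holds for all $T$ and $\varepsilon\in(0,c)$. Run the square-root filter (2) from $m=0$ and $X=0$, with any inflation factors $\alpha_t\ge1$. These may depend on the ensemble but not on the observations. If the filter is $(\varepsilon,\frac12)$-optimal, then $N\ge cT/\varepsilon$.*

*Proof.* See Appendix D.2. ∎

## 6 Conclusion

We showed that the worst-case number of simulations per step needed for $(1+\varepsilon)$-optimal linear Gaussian filtering is $d_{\rm eff}/\varepsilon$, up to logarithmic factors. Stability, observability and conditioning matter only through $d_{\rm eff}$. Grouping the members by age reduces the dependence on the horizon from linear to polylogarithmic. We have not determined the optimal power of the logarithm, and we do not bound the error on the exceptional event. Nonlinear dynamics and coefficients that depend on the ensemble are outside our analysis.

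## References

- O. Al-Ghattas, J. Bao, and D. Sanz-Alonso. Ensemble Kalman filters with resampling. *SIAM/ASA Journal on Uncertainty Quantification*, 2024. arXiv:2308.08751.
- O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Information and Inference*, 2024. arXiv:2208.03246.
- A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- X. Cheng, D. Sanz-Alonso, and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
- M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- P. Del Moral, B. Nasri, and B. Rémillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392, 2026.
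- G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *Journal of Geophysical Research*, 1994.
- P. L. Houtekamer and H. L. Mitchell. Data assimilation using an ensemble Kalman filter technique. *Monthly Weather Review*, 1998.
- D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 2012.
- R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 1960.
- R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.
- F. Le Gland, V. Monbet, and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. *The Oxford Handbook of Nonlinear Filtering*, 2011.
- A. J. Majda and X. T. Tong. Performance of ensemble Kalman filters in large dimensions. *Communications on Pure and Applied Mathematics*, 2018. arXiv:1606.09321.
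- S. Särkkä and Á. F. García-Fernández. Temporal parallelization of Bayesian smoothers. *IEEE Transactions on Automatic Control*, 2021.
- J. Schmidt, P. Hennig, J. Nick, and F. Tronarp. The rank-reduced Kalman filter: approximate dynamical-low-rank filtering in high dimensions. *NeurIPS*, 2023.
- M. K. Tippett, J. L. Anderson, C. H. Bishop, T. M. Hamill, and J. S. Whitaker. Ensemble square root filters. *Monthly Weather Review*, 2003.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- M. Verlaan and A. W. Heemink. Tidal flow forecasting using reduced rank square root filters. *Stochastic Hydrology and Hydraulics*, 1997.

## A Gaussian Sampling for Matrix Approximation

We use one external result, a consequence of Lieb's concavity theorem [Tropp, 2012, Corollary 3.3]. For a fixed symmetric matrix $M$ and a random symmetric matrix $Y$,

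$$
\mathbb E\operatorname{tr}\exp(M+Y)\le\operatorname{tr}\exp\big(M+\log\mathbb Ee^Y\big). \tag{8}
$$

Let $\varphi(a)=e^a-a-1$. The use of $\varphi$ to remove the ambient dimension from a tail bound follows Hsu et al. [2012].

**Lemma 7 (Adaptive Gaussian Sampling).** *Let $g_1,\dots,g_K$ be random vectors adapted to a filtration. Suppose that, given the past, $g_k\sim\mathcal N(0,\Sigma_k)$ with $\operatorname{tr}\Sigma_k\le\tau$. For $|\theta|\le1/(8\tau)$, let*

$$
Z=\theta\sum_k(g_kg_k^\top-\Sigma_k)-4\theta^2\tau\sum_k\Sigma_k .
$$

*Then $\mathbb P(\lambda_{\max}(Z)\ge a)\le4\theta^2\tau^2K/\varphi(a)$ for every $a>0$.*

*Proof.* Let $g\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le\tau$. Since $\varphi(s)\le s^2e^{|s|}/2$,

$$
e^{\theta gg^\top}-I-\theta gg^\top\preceq\tfrac{\theta^2}2\,\|g\|^2e^{|\theta|\|g\|^2}\,gg^\top .
$$

The variable $\|g\|^2$ is a combination of squared standard Gaussians with nonnegative weights of total at most $\tau$. The function $s^2e^{2|\theta|s}$ is convex and increasing on $s\ge0$. With $\gamma\sim\mathcal N(0,1)$, Jensen's inequality therefore gives

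$$
\mathbb E\|g\|^4e^{2|\theta|\|g\|^2}\le\tau^2\,\mathbb E\gamma^4e^{2|\theta|\tau\gamma^2}=3\tau^2(1-4|\theta|\tau)^{-5/2}\le3\cdot2^{5/2}\tau^2 .
$$

For any vector $u$, we have $\mathbb E(u^\top g)^4=3(u^\top\Sigma u)^2$. The Cauchy–Schwarz inequality and $\frac32\cdot2^{5/4}<4$ then yield

$$
\log\mathbb Ee^{\theta gg^\top}\preceq\mathbb Ee^{\theta gg^\top}-I\preceq(\theta+4\theta^2\tau)\Sigma .
$$

Apply (8) conditionally for $k=K,\dots,1$, using that $\operatorname{tr}\exp$ is monotone. This gives $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. Also $-\mathbb E\operatorname{tr}Z\le4\theta^2\tau^2K$, so $\mathbb E\operatorname{tr}\varphi(Z)\le4\theta^2\tau^2K$. The function $\varphi$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. The claim follows from Markov's inequality. ∎

## B Accuracy of ASEF

We first develop a framework that reveals the draws in order of scale rather than in order of time. We then use it to prove Theorems 2 and 3.

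### B.1 A framework for the analysis

**Nodes.** A *node of level $j$* is an integer interval $\nu=(s,s+2^j]\subseteq(0,T]$ with $2^j$ dividing $s$. The levels are $0,\dots,J-1$, and there are at most $2T$ nodes. We write $\ell(\nu)$ for the level of $\nu$.

Every block is created at a node. The forecast at time $t$ creates the block of $(t-1,t]$. The $j$-th merge at time $t$ creates the block of $(t-2^j,t]$ from the blocks of its two halves. In both cases the new block has the form

$$
n^{-1/2}\,Y_\nu G_\nu ,
$$

where the $G_\nu$ are independent standard Gaussian matrices with $n$ columns. At level $0$ we take $Y_\nu=Q_t^{1/2}$, and at higher levels $Y_\nu=[X',X'']$. Define

$$
B_\nu=Y_\nu Y_\nu^\top,\qquad \Omega_\nu=\tfrac1nY_\nu G_\nu G_\nu^\top Y_\nu^\top-B_\nu .
$$

The pair $(m,XX^\top)$ thus evolves by exact Kalman forecast and analysis steps, except that $\Omega_\nu$ is added to the covariance at each node. Let $\mathcal F_j$ be generated by the $G_\nu$ with $\ell(\nu)\le j$, and let $\mathcal F_{-1}$ be trivial.

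**Lemma 8 (Nesting).** *Let $\nu=(s,t]$ be a node of positive level. From time $s+1$ until the block of $\nu$ is created, the blocks of the nodes inside $\nu$ coincide with the whole ensemble of an ASEF that is started empty at time $s$ and uses the same draws. In particular, $Y_\nu$ is a function of the $G_\mu$ with $\mu\subsetneq\nu$.*

*Proof.* These blocks are the youngest ones, so they form a prefix $X_1$ of $X=[X_1,X_2]$. The forecast acts on each block separately and prepends a block inside $\nu$.

In the analysis, the leading block $R_{11}$ of $R$ is the Cholesky factor of $I+(H X_1)^\top(HX_1)$, where $H$ is the current observation matrix. Since $R$ is upper triangular, the corresponding prefix of $XR^{-1}$ is $X_1R_{11}^{-1}$. This is the analysis of $X_1$ alone.

Finally, nodes are nested or disjoint, and merges at a given time occur in increasing order of level. Every merge in the stated period therefore involves only blocks inside $\nu$. Induction over the steps completes the proof. ∎

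Consequently, $B_\nu$ is $\mathcal F_{j-1}$-measurable when $\ell(\nu)=j$. Given $\mathcal F_{j-1}$, the columns of all the matrices $Y_\nu G_\nu$ of level $j$ are independent, with laws $\mathcal N(0,B_\nu)$.

**Implied covariance.** Fix $t\le T$, and let $\Gamma^t$ be the covariance of $(y_{1:t},x_t)$ under (1). Consider a node $\nu$ with right endpoint $r\le t$. Let $\Phi^t_\nu$ describe the effect on $(y_{1:t},x_t)$ of shifting the state at the moment when the block of $\nu$ is created. This moment precedes the observation $y_r$ at level $0$ and follows it at higher levels. Explicitly, the $x$-rows of $\Phi_\nu^t$ are $A_t\cdots A_{r+1}$, and its $y$-rows are the first $t$ block rows of

$$
O_\nu=\begin{cases}O_r,&\ell(\nu)=0,\\ O_{r+1}A_{r+1},&\ell(\nu)\ge1,\ r<T,\\ 0,&\ell(\nu)\ge1,\ r=T.\end{cases}
$$

These matrices are deterministic. For $-1\le j\le J-1$, let

$$
\Gamma^t_j=\Gamma^t+\sum_{\nu\subseteq(0,t],\ \ell(\nu)\le j}\Phi^t_\nu\,\Omega_\nu\,(\Phi^t_\nu)^\top. \tag{9}
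$$

**Lemma 9 (Implied Law).** *Fix arbitrary values of the matrices $G_\nu$. Then $\Gamma^t_{J-1}$ is the covariance of a centered Gaussian vector $(y_{1:t},x)$ such that*

$$
y_r\mid y_{1:r-1}\sim\mathcal N(H_r\hat m_r^-,\,H_r\hat P_r^-H_r^\top+I)\quad(r\le t),\qquad x\mid y_{1:t}\sim\mathcal N(\hat m_t,\hat P_t).
$$

*The same holds just before any merge at time $t$, with the current $XX^\top$ in place of $\hat P_t$ and with the sum in (9) restricted to the nodes already created.*

*Proof.* We build the Gaussian vector along the run of the algorithm, starting from $x=0$. We maintain the invariant that $x$, given the observations so far, has the current mean and covariance of the filter. The mean is a linear function of those observations.

- For an exact forecast, replace $x$ by $A_rx+w$ with an independent $w\sim\mathcal N(0,Q_r)$.
- For an analysis, append $y_r=H_rx+v$ with an independent $v\sim\mathcal N(0,I)$. Gaussian conditioning preserves the invariant, and $y_r$ has the stated conditional law.
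- At a node $\nu$, the covariance of the filter changes from some $P$ to $P+\Omega_\nu\succeq0$. Write $x=m+e$, where $e\sim\mathcal N(0,P)$ is independent of the observations. Replace $e$ by an independent $\mathcal N(0,P+\Omega_\nu)$ vector.

The first two operations act on the joint covariance by the same affine maps as in the true model. The third adds $\Omega_\nu$ to the $xx$-block and changes nothing else. The later affine maps carry this term to $\Phi_\nu^t\Omega_\nu(\Phi_\nu^t)^\top$, which proves (9). ∎

In particular, $\hat C$ is the $yy$-block of $\Gamma^T_{J-1}$.

**Packing.** All the covariances sampled at one level fit together inside a single copy of the implied covariance. This is why the errors do not accumulate over time.

**Lemma 10 (Packing).** *For all $t\le T$ and $0\le j\le J-1$, and for all values of the draws,*

$$
\sum_{\nu\subseteq(0,t],\ \ell(\nu)=j}\Phi^t_\nu B_\nu(\Phi^t_\nu)^\top\preceq\Gamma^t_{j-1}.
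$$

*Proof.* Run the algorithm again, keeping $G_\nu$ for $\ell(\nu)<j$ and setting $G_\nu=0$ for $\ell(\nu)\ge j$. By Lemma 8, the matrices $Y_\nu$ with $\ell(\nu)\le j$ are the same in both runs. In the new run, the perturbation at a node is therefore $\Omega_\nu$ below level $j$, is $-B_\nu$ at level $j$, and is negative semidefinite above level $j$.

By Lemma 9, the implied covariance of the new run is positive semidefinite. By (9), it is at most $\Gamma^t_{j-1}$ minus the sum in the statement. ∎

Lemma 10 shows that every $\Gamma^t_j$ is positive semidefinite. Together with Lemma 8, it shows by induction on $j$ that $(\Gamma^t_j)_j$ is an integrable martingale for $(\mathcal F_j)_j$. Hence

$$
\mathbb E\,\Gamma^t_j=\Gamma^t. \tag{10}
$$

**Lemma 11 (Scalar Moments).** *For a deterministic $W\succeq0$, an integer $p\ge1$, and every $j$,*

$$
\mathbb E\big(\operatorname{tr}W\Gamma^t_j\big)^p\le e^{Jp(p-1)/n}\big(\operatorname{tr}W\Gamma^t\big)^p .
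$$

*Proof.* Let $s_j=\operatorname{tr}W\Gamma_j^t$, and condition on $\mathcal F_{j-1}$. Let $a_k\ge0$ list the eigenvalues of all the matrices $Y_\nu^\top(\Phi_\nu^t)^\top W\Phi^t_\nu Y_\nu$ with $\nu\subseteq(0,t]$ and $\ell(\nu)=j$. Then

$$
s_j=\Big(s_{j-1}-\sum_ka_k\Big)+\sum_ka_k\xi_k,\qquad \xi_k\sim\chi^2_n/n .
$$

The first term is nonnegative by Lemma 10. Moreover,

$$
1\le\mathbb E\xi_k^p=\prod_{i=0}^{p-1}(1+2i/n)\le e^{p(p-1)/n}.
$$

Minkowski's inequality gives $\mathbb E[s_j^p\mid\mathcal F_{j-1}]\le e^{p(p-1)/n}s_{j-1}^p$. Iterating over at most $J$ levels proves the lemma. ∎

**Leverage scores.** Define the leverage score of a node by $\tau_\nu=\operatorname{tr}(C^{-1}O_\nu B_\nu O_\nu^\top)$.

**Lemma 12 (Bounded Leverage).** *If $n\ge J$, then $\mathbb P(\tau_\nu>8d)\le e^{-\lfloor n/J\rfloor}$ for every node $\nu$.*

*Proof.* Let $\nu=(s,t]$. At level $0$ we have $B_\nu=Q_t\preceq P_t^-$, so $\tau_\nu\le d$ by (3).

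Now let $j=\ell(\nu)\ge1$ and $M=O_\nu^\top C^{-1}O_\nu$. If $t=T$, then $M=0$. Otherwise $A_{t+1}P_tA_{t+1}^\top\preceq P_{t+1}^-$. In both cases, (3) gives

$$
\operatorname{tr}(MP_t)\le d. \tag{11}
$$

Consider the model (1) restarted from $x_s=0$. Let $\widetilde\Gamma$ be the covariance of $(y_{s+1:t},x_t)$ in this model, and let $\widetilde\Gamma_i$ be the corresponding matrices (9). Let $\Pi$ be the deterministic linear map that takes $(y_{s+1:t},x_t)$ to the error of the exact Kalman filter of the restarted model. The Kalman covariance recursion is monotone, and the restarted one begins at $0\preceq P_s$. Hence $\Pi\widetilde\Gamma\Pi^\top\preceq P_t$.

By Lemmas 8 and 9, $B_\nu$ is the conditional covariance of the state given $y_{s+1:t}$ under $\mathcal N(0,\widetilde\Gamma_{j-1})$. A Gaussian conditional covariance is at most the error covariance of any linear estimator, so $B_\nu\preceq\Pi\widetilde\Gamma_{j-1}\Pi^\top$.

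Apply Lemma 11 to the restarted model with $W=\Pi^\top M\Pi$ and $p=\lfloor n/J\rfloor$. With (11), this gives

$$
\mathbb E\tau_\nu^p\le e^{Jp^2/n}d^p\le(ed)^p .
$$

Markov's inequality and $e^2<8$ complete the proof. ∎

### B.2 Proof of Theorem 2

Let $V_\nu=C^{-1/2}O_\nu$ and

$$
\bar C_j=I+\sum_{\ell(\nu)\le j}V_\nu\Omega_\nu V_\nu^\top .
$$

This is the whitened $yy$-block of $\Gamma^T_j$, so $\bar C_{-1}=I$ and $\bar C_{J-1}=C^{-1/2}\hat CC^{-1/2}$. For $0\le j\le J$, define

$$
\mathcal E_j=\big\{\tau_\nu\le8d\text{ whenever }\ell(\nu)\le j\big\}\cap\big\{\|\bar C_i-I\|\le\eta\text{ for all }i<j\big\}.
$$

These events decrease in $j$, and $\mathcal E_j\in\mathcal F_{j-1}$ by Lemma 8. Put $\mathcal G=\mathcal E_J$. It suffices to show that $\mathbb P(\mathcal G)\ge1-\delta$.

By Lemma 12 and the assumption on $n$, the probability that some $\tau_\nu$ exceeds $8d$ is at most $2Te^{-\lfloor n/J\rfloor}\le\delta/2$.

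List the columns of the matrices $\mathbf 1_{\mathcal E_{\ell(\nu)}}V_\nu Y_\nu G_\nu$ in order of increasing level, as $g_1,\dots,g_K$ with $K\le2Tn$. They satisfy the hypothesis of Lemma 7 with $\tau=8d$. On $\mathcal E_j$, Lemma 10 gives

$$
\sum_{\ell(\nu)=j}V_\nu B_\nu V_\nu^\top\preceq\bar C_{j-1}\preceq\tfrac32I .
$$

Therefore $\sum_k\Sigma_k\preceq\frac32nJ\,I$ always.

Suppose that all $\tau_\nu\le8d$ but $\mathcal G$ fails, and let $j$ be the first level with $\|\bar C_j-I\|>\eta$. Then $\mathcal E_i$ holds exactly for $i\le j$, so

$$
\sum_k(g_kg_k^\top-\Sigma_k)=n(\bar C_j-I).
$$

For one of the two values $\theta=\pm\eta/(96dJ)$, both admissible in Lemma 7, it follows that

$$
\lambda_{\max}(Z)\ge|\theta|n\eta-48\,\theta^2dnJ=\frac{n\eta^2}{192\,dJ}=:a .
$$

The assumption on $n$ gives $a\ge2\log(64dT/\delta)>8$, and hence $\varphi(a)\ge ae^{a/2}$. Since $48\theta^2dnJ=a$, we also have

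$$
4\theta^2\tau^2K\le512\,\theta^2d^2Tn\le16\,dTa .
$$

By Lemma 7 applied to both signs, this case has probability at most $32\,dTe^{-a/2}\le\delta/2$. Thus $\mathbb P(\mathcal G)\ge1-\delta$. ∎

### B.3 Proof of Theorem 3

Take the events $\mathcal E_j$ and $\mathcal G$ of Appendix B.2 with $\eta=\frac12$. Then $\mathbb P(\mathcal G)\ge1-\delta\ge\frac12$. Fix $t$ and $u$, and put $\sigma^2=u^\top P_tu$.

**Reduction to a cross-covariance.** Let $C_t=\operatorname{Cov}(y_{1:t})$, and consider the deterministic linear functions

$$
\bar y=C_t^{-1/2}y_{1:t},\qquad\rho=u^\top(x_t-m_t)
$$

of $(y_{1:t},x_t)$. Their joint covariances under the true law and under the implied law $\mathcal N(0,\Gamma^t_{J-1})$ have the respective forms

$$
\begin{pmatrix}I&0\\0&\sigma^2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}M&b\\b^\top&s\end{pmatrix}.
$$

By Lemma 9, $M$ is invertible, and conditioning under the implied law gives

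$$
u^\top(\hat m_t-m_t)=b^\top M^{-1}\bar y,\qquad u^\top\hat P_tu=s-b^\top M^{-1}b. \tag{12}
$$

The first identity is an equality of linear functions, so it holds for every $y_{1:t}$.

On $\mathcal G$ we have $\hat C\succeq C/2$. Restricting to the leading block gives $M\succeq I/2$. Under the true law, $\bar y$ has identity covariance and is independent of the draws. Hence

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,(u^\top(\hat m_t-m_t))^2\big]\le4\,\mathbb E\big[\mathbf 1_{\mathcal G}\|b\|^2\big]. \tag{13}
$$

**Bounding the cross-covariance.** All sums below are over nodes inside $(0,t]$. Let $U_\nu$ and $\lambda_\nu^\top$ be the compositions of $\Phi^t_\nu$ with the maps defining $\bar y$ and $\rho$. By (9),

$$
b=\sum_\nu U_\nu\Omega_\nu\lambda_\nu .
$$

Every vector $z$ with leading part $z'$ satisfies $z'^\top C_t^{-1}z'\le z^\top C^{-1}z$. Thus $\operatorname{tr}(U_\nu B_\nu U_\nu^\top)\le\tau_\nu$.

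For a centered jointly Gaussian vector $g$ and scalar $h$, Isserlis' formula gives

$$
\mathbb E\|gh-\mathbb E[gh]\|^2=\mathbb E\|g\|^2\,\mathbb Eh^2+\|\mathbb E[gh]\|^2\le2\,\mathbb E\|g\|^2\,\mathbb Eh^2 .
$$

For a node of level $j$, it follows that

$$
\mathbb E\big[\|U_\nu\Omega_\nu\lambda_\nu\|^2\mid\mathcal F_{j-1}\big]\le\frac{2\tau_\nu}{n}\,\lambda_\nu^\top B_\nu\lambda_\nu .
$$

On $\mathcal G$, the vector $b$ equals $\sum_\nu\mathbf 1_{\mathcal E_{\ell(\nu)}}U_\nu\Omega_\nu\lambda_\nu$. The terms of level $j$ in this sum are $\mathcal F_j$-measurable, and they are independent and centered given $\mathcal F_{j-1}$. All terms are therefore orthogonal in $L^2$.

By Lemma 10, $\sum_{\ell(\nu)=j}\lambda_\nu^\top B_\nu\lambda_\nu$ is at most the variance of $\rho$ under $\Gamma^t_{j-1}$. By (10), that variance has expectation $\sigma^2$. Consequently,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|b\|^2\big]\le\frac{16d}n\sum_{j=0}^{J-1}\mathbb E\sum_{\ell(\nu)=j}\lambda_\nu^\top B_\nu\lambda_\nu\le\frac{16\,dJ}n\,\sigma^2. \tag{14}
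$$

**The mean.** Combining (13), (14) and $\mathbb P(\mathcal G)\ge\frac12$ gives

$$
\mathbb E\big[(u^\top(\hat m_t-m_t))^2\mid\mathcal G\big]\le\frac{128\,dJ}n\,\sigma^2\le\varepsilon\,u^\top P_tu .
$$

The event $\mathcal G$ depends on neither $t$ nor $u$, so (5) holds.

**The variance.** By (10) and Lemma 11 with $p=2$, we have $\mathbb Es=\sigma^2$ and

$$
\operatorname{Var}s\le(e^{2J/n}-1)\sigma^4\le4J\sigma^4/n .
$$

Using (12) and (14),

$$
\mathbb E\big[|u^\top\hat P_tu-\sigma^2|\mid\mathcal G\big]\le2\Big(2\sqrt{J/n}+\frac{32\,dJ}n\Big)\sigma^2\le\Big(\sqrt{\varepsilon/8}+\frac\varepsilon2\Big)\sigma^2\le\sqrt\varepsilon\,\sigma^2 .
$$

This is (6). ∎

## C Proof of Theorem 4

Apply Theorem 2 with $\eta=\sqrt\varepsilon/(4J)$, and fix draws for which its conclusion holds. Let

$$
e_t=S_t^{-1/2}(y_t-H_tm_t^-),\qquad\hat e_t=S_t^{-1/2}(y_t-H_t\hat m_t^-).
$$

The map $y\mapsto e$ is linear, block lower triangular and invertible, and it whitens $C$. Under $\mathcal N(0,\hat C)$, the vector $e$ therefore has a covariance $K$ with $\|K-I\|\le\eta$. Under the same law, $\hat e_t$ is the residual of $e_t$ after regression on $e_{1:t-1}$. Write $\hat e=\mathcal R(K)e$, where $\mathcal R(K)$ denotes the matrix of these successive regressions.

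Split the time indices into two consecutive halves, and partition $K$ accordingly. Regressing the second half on the first, and then regressing within each half, gives

$$
\mathcal R(K)=\begin{pmatrix}\mathcal R(K_{11})&0\\0&\mathcal R(K_{22}-K_{21}K_{11}^{-1}K_{12})\end{pmatrix}\begin{pmatrix}I&0\\-K_{21}K_{11}^{-1}&I\end{pmatrix}.
$$

Here $\|K_{21}K_{11}^{-1}\|\le\eta/(1-\eta)\le2\eta$. Both $K_{11}$ and the Schur complement have spectrum in $[1-\eta,1+\eta]$, the latter because its inverse is a principal block of $K^{-1}$. For a single time index, $\mathcal R=I$.

Any two square matrices of the same size satisfy

$$
1+\|M_1M_2-I\|\le(1+\|M_1-I\|)(1+\|M_2-I\|).
$$

Induction over the $\lceil\log_2T\rceil\le J$ halvings, with $2\eta J\le1$, now gives

$$
\|\mathcal R(K)-I\|\le(1+2\eta)^J-1\le4\eta J=\sqrt\varepsilon .
$$

Hence $\|\hat e-e\|^2\le\varepsilon\|e\|^2=\varepsilon L(y)$ for every $y$. This is the first claim, and the second follows from the triangle inequality. ∎

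## D Lower Bounds

For a time $t$ and a direction $u$, let

$$
\Delta=\mathbb E\big[(u^\top(\hat m_t-m_t))^2\mid\text{draws}\big].
$$

By (5) and Markov's inequality, every $(\varepsilon,\frac12)$-optimal filter satisfies

$$
\mathbb P\big(\Delta>10\,\varepsilon\,u^\top P_tu\big)\le0.6. \tag{15}
$$

We also need a small-ball bound. A Gaussian vector $z$ with any mean and covariance $V\ne0$ satisfies

$$
\mathbb Ee^{-a\|z\|^2}\le\det(I+2aV)^{-1/2}\le(1+2a\operatorname{tr}V)^{-1/2}\qquad(a>0).
$$

Markov's inequality with $a=1/(2\kappa\operatorname{tr}V)$ gives

$$
\mathbb P\big(\|z\|^2\le\kappa\operatorname{tr}V\big)\le\sqrt{e\kappa}\qquad(\kappa>0). \tag{16}
$$

### D.1 Proof of Theorem 5

Let $k=2d$ and $\beta\in\mathbb R^k$. Let $Q_1$ be the covariance of $x_1=(f,\ \beta^\top f+\zeta)$, where $f\sim\mathcal N(0,I_k)$ and $\zeta\sim\mathcal N(0,1)$ are independent. Let $y_1=f+v_1$, and set $A_t=0$ and $Q_t=0$ for $t\ge2$. Then $d_{\rm eff}=k/2=d$. For the last coordinate $u$,

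$$
u^\top m_1=\beta^\top y_1/2,\qquad u^\top P_1u=1+\|\beta\|^2/2 .
$$

Draw $\beta\sim\mathcal N(0,I/k)$. Since $\mathbb P(\|\beta\|^2>10)\le0.1$, inequality (15) gives $\mathbb P(\Delta>60\varepsilon)\le0.7$.

We may assume that the filter receives exactly $N$ samples. Given these and its internal randomness, it estimates $u^\top x_1$ by some function $h(y_1)$, where $y_1\sim\mathcal N(0,2I)$ for every $\beta$. If $h$ is not square integrable, then $\Delta=\infty$. Otherwise, projecting $h$ onto the linear functions gives

$$
\Delta\ge\tfrac12\|\beta-\beta_h\|^2,\qquad\beta_h=\mathbb E_{y_1}[y_1h(y_1)] .
$$

Let $F\in\mathbb R^{N\times k}$ contain the $f$-parts of the samples. The posterior of $\beta$ is Gaussian with covariance $V=(kI+F^\top F)^{-1}$, and $\mathbb E\operatorname{tr}V^{-1}=k(k+N)$. With probability at least $0.9$, therefore,

$$
\operatorname{tr}V\ge\frac{k^2}{\operatorname{tr}V^{-1}}\ge\frac k{10(k+N)} .
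$$

Apply (16) to the posterior law of $\beta-\beta_h$ with $\kappa=1/300$. With probability at least $0.8$, we obtain $\Delta\ge k/(6000(k+N))$.

Comparing the two probability bounds gives $60\varepsilon\ge k/(6000(k+N))$. For $\varepsilon$ below a small absolute constant, this implies $N\ge cd/\varepsilon$. ∎

### D.2 Proof of Theorem 6

Take $A_t=\operatorname{diag}(1,0)$, $H_t=(0,1)$, $Q_1=I$, and $Q_t=\operatorname{diag}(0,1)$ for $t\ge2$. The first coordinate is constant in time and independent of the observations, which are independent $\mathcal N(0,2)$ variables. Thus $d_{\rm eff}=\frac12$. For $u=(1,0)^\top$, we have $u^\top m_T=0$ and $u^\top P_Tu=1$.

Consider the forecast ensemble at time $t$ before inflation. Call its first row $a_t\in\mathbb R^N$. Its second row is $\gamma_t/\sqrt N$, where $\gamma_t\sim\mathcal N(0,I_N)$ is independent of $a_t$ and of the past. Almost surely $a_t\neq0$, because an analysis step keeps a positive variance positive. Put

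$$
p_t=\|a_t\|^2,\qquad\xi_t=\|\gamma_t\|^2/N,\qquad\zeta_t=\langle a_t,\gamma_t\rangle/\|a_t\|\sim\mathcal N(0,1).
$$

Let $k_t$ be the first coordinate of the gain. The analysis formulas and $\alpha_t\ge1$ give

$$
k_t^2=\frac{\alpha_t^2\,p_t\zeta_t^2}{N(1+\alpha_t\xi_t)^2}\ge\frac{p_t\zeta_t^2}{N(1+\xi_t)^2},
\qquad
p_{t+1}=\alpha_tp_t\Big(1-\frac{\alpha_t\zeta_t^2}{N(1+\alpha_t\xi_t)}\Big)\ge p_t(1-r_t),
$$

where $r_t=\zeta_t^2/(N\xi_t)\in[0,1]$ has mean $1/N$. The forecast of every $y_t$ is zero. Hence $u^\top\hat m_T=\sum_tk_ty_t$ and $\Delta=2\sum_tk_t^2$.

Let $T'=\min\{T,\lceil N/20\rceil\}$. By (16) and Markov's inequality, there is an absolute $c_0>0$ such that each of the events $\{p_1\ge c_0\}$ and $\{\zeta_t^2/(1+\xi_t)^2\ge c_0\}$ has probability at least $0.95$. Markov's inequality also gives the following two facts.

- With probability at least $0.9$, $\sum_{t<T'}r_t\le\frac12$. In that case $p_t\ge p_1/2$ for all $t\le T'$.
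- With probability at least $0.9$, at least half of the times $t\le T'$ satisfy $\zeta_t^2/(1+\xi_t)^2\ge c_0$.

With probability at least $0.75$, therefore,

$$
\Delta\ge\frac{c_0^2\,T'}{2N}\ge\frac{c_0^2}{40}\min\Big\{1,\frac TN\Big\}.
$$

By (15), the right-hand side is at most $10\varepsilon$. The theorem follows with $c=c_0^2/400$. ∎

## E Proof of Proposition 1

Let $P''$ be the covariance of $x_t$ given $y_{1:t-1}$ and the first $k$ coordinates of $x_t$. Then $P'=P_t^--P''$ is positive semidefinite with rank at most $k$.

The vector $y_{1:T}$ is the sum of $O_t(x_t-m_t^-)$ and a vector independent of it. Hence $O_tP'O_t^\top\preceq O_tP_t^-O_t^\top\preceq C$, which gives $\operatorname{tr}(C^{-1}O_tP'O_t^\top)\le k$.

The matrix $P''$ is supported on the second block. Its trace is at most the unconditional total variance of that block, which is at most $q/(1-a^2)$. Since $C\succeq I$,

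$$
\operatorname{tr}(C^{-1}O_tP''O_t^\top)\le\operatorname{tr}(O_tP''O_t^\top)\le\sum_{i\ge0}h^2a^{2i}\operatorname{tr}P''\le\frac{h^2q}{(1-a^2)^2}.
$$

Adding the two bounds proves the proposition. ∎
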